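# CAN A FULLY TRAINED IN-CONTEXT LEARNER SURVIVE ITS OWN PREDICTIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does perfect optimization protect an in-context learner that is pretrained on its predecessor's predictions? We take every generation to be the best predictor that is linear in the context labels, with finite contexts and no label noise. For generic task laws, the recursion drives the learner to the double-descent peak: the task covariance converges to rank exactly equal to the context length, the training loss vanishes, and the risk on the original tasks diverges. Polynomial context growth does not repair this. For Gaussian features with task spectrum $k^{-\alpha}$, contexts must grow exponentially, with critical base $\max\{2,2^{1/(\alpha-1)}\}$. A change of generation rule does repair it. Using one seed context and two model contexts on average, a randomized residual rule preserves the learned predictor exactly at every generation, for every finite-energy task law and every context length.

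## 1 INTRODUCTION

In-context learning (ICL) relies on a prior over tasks acquired in pretraining. Anonymous (2026) introduced a protocol in which this prior is inherited: each model predicts whole functions from seed contexts, and its successor is pretrained on those functions. For one softmax layer and isotropic linear–quadratic tasks, they show that limited training time erodes the quadratic component. Super-cubic training schedules or a signed two-temperature generator prevent the erosion.

Those guarantees use infinite contexts, and their finite-context versions hold over a fixed horizon. The one fully optimized finite-context example in that work, linear attention on isotropic tasks, keeps its risk forever. This leaves a basic question open:

*If optimization is perfect and contexts are finite, does in-context learning survive?*

We study the best predictor among all those that are linear in the context labels. It adapts to the task covariance, so it reproduces strong directions more faithfully than weak ones. The directions compete for $n$ demonstrations, and generically exactly $n$ of them survive. The limiting learner fits $n$ parameters to $n$ examples, which is the peak of the double-descent curve. Our contributions are:

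- **Collapse to the interpolation threshold.** On any polynomial task space containing the linear functions, of dimension above the context length, an open dense set of covariances leads to rank $n$ and unbounded clean risk (Theorem 1). For linear tasks, one eigenvalue gap suffices and the divergence is doubly exponential (Theorem 2).
- **An exponential context barrier.** For power-law tasks we find the critical growth rate of the context. Above it, generation $r$ still has risk of order $2^r$ times that of a model trained on real tasks (Theorem 3).
- **Exact preservation with finite contexts.** A generator that only calls the trained predictor preserves it over infinitely many generations. It needs no symmetry, calibration, or real data (Theorem 4). For fully trained learners, this answers the question of Anonymous (2026) about correcting general learned operators without accumulating error.

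## 2 Related work

**In-context learning.** Stacked attention layers implement preconditioned and functional gradient descent (Ahn et al., 2023; Cheng et al., 2023). These predictors are linear in the labels. With a matched kernel and growing depth, the construction of Cheng et al. approaches the kernel interpolant studied here.

**Model collapse.** Shumailov et al. (2024) describe the loss of information under recursive training, and Dohmatob et al. (2024) quantify it for regression. Xu et al. (2025) show that superlinear sample growth prevents collapse for unbiased parametric estimators. Fu et al. (2025) prove stability for ICL when real data are mixed in. Learners that sample from their posterior preserve a prior (Griffiths & Kalish, 2007), but a regression model supplies only point predictions. The closest work is Anonymous (2026), whose protocol we adopt.

**Spectral concentration and interpolation.** Self-distillation with a fixed kernel suppresses weak modes (Mobahi et al., 2020). Reweighted minimum-norm iterations on one fixed linear system select sparse solutions (Gorodnitsky & Rao, 1997). Our recursion relearns the kernel and replaces both the tasks and the inputs. For a fixed kernel, the risk peak is well known (Belkin et al., 2019), mode learnabilities sum to the sample size (Simon et al., 2023), and steeper spectra overfit more (Mallinar et al., 2022). Dereziński et al. (2020) approximate the relevant expected projection under a stable-rank condition. We need exact inequalities, because our spectra become arbitrarily steep.

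## 3 Preliminaries

**Tasks and contexts.** Inputs are independent draws from a law $\nu$. A task law $P$ describes a jointly measurable random function $f$ with energy $0<\mathcal E(P)=\mathbb E f(x)^2<\infty$, and we take $L^2(P)$ separable. Its kernel is $k_P(x,x')=\mathbb E[f(x)f(x')]$. A context is $\mathcal C_n(f)=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=f(x_i)$.

**Fully trained learners.** A predictor is *label-linear* if it has the form $\sum_i a_i(x_1,\dots,x_n,x)\,y_i$, with arbitrary measurable $a_i$. This class contains the linear attention of Anonymous (2026), and their softmax attention along its population gradient flow. Minimizing the population squared loss for each set of inputs $X=(x_1,\dots,x_n)$ and query $x$ gives

$$F_P(\mathcal C_n,x)=k_P(x,X)\,k_P(X,X)^{+}\,y. \tag{1}$$

In Theorems 1–3 the Gram matrix is almost surely invertible, so the minimizer is unique. If $P$ is centered Gaussian, (1) is optimal among all predictors.

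**Recursive pretraining.** Generation $r$ uses $F_r=F_{P_{r-1}}$ and context length $n_r$. The next law $P_r$ is that of $F_r(\mathcal C_{n_r}(f),\cdot)$, with $f\sim P_{r-1}$ and fresh inputs. The *clean risk* is

$$R_r=\mathbb E_{f\sim P_0}\big[(F_r(\mathcal C_{n_r}(f),x)-f(x))^2\big]\big/\mathcal E(P_0).$$

Let $R^*(n)\le1$ be the clean risk of $F_{P_0}$ at length $n$. Rescaling $P$ does not change (1), so energy normalization affects none of the predictors.

**Coordinates.** Suppose $f=w^\top\phi$, with $\phi_1,\dots,\phi_D$ orthonormal in $L^2(\nu)$. We call $C=\mathbb E[ww^\top]$ the task covariance. Let $G$ have rows $\phi(x_i)^\top$. The function predicted by (1) has coefficients $Tw$, where

$$T=CG^\top(GCG^\top)^{-1}G.$$

Let $\Pi$ be the orthogonal projection onto the row space of $GC^{1/2}$, and put

$$M(C)=\mathbb E\,\Pi,\qquad A(C)=\mathbb E\big[G^\top(GCG^\top)^{-1}G\big].$$

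Then $0\preceq M\preceq I$ and $\operatorname{tr}M=n$. The covariances satisfy $C_r=\Phi(C_{r-1})$, where

$$\Phi(C)=\mathbb E[TCT^\top]=C\,A(C)\,C=C^{1/2}M(C)\,C^{1/2}\preceq C. \tag{2}$$

The training mean-squared error of generation $r$ is $\operatorname{tr}(C_{r-1}-C_r)$. With $T_r$ built from $C_{r-1}$,

$$R_r=\mathbb E\|(I-T_r)C_0^{1/2}\|_{\mathrm F}^2\big/\operatorname{tr}C_0. \tag{3}$$

## 4 Main Results

### 4.1 Task Rank and ICL Risk at Fixed Context Length

**Assumption 4.1** (Nondegenerate task space)**.** The law $\nu$ has a positive continuous density on $\mathbb S^{d-1}$, with $d\ge3$. Tasks lie in a $D$-dimensional space $V$ of continuously differentiable functions that contains the linear functions. There are $\kappa,\beta>0$ such that $\nu(|f|\le t)\le\kappa t^\beta$ for all $t>0$ and all $f\in V$ of unit $L^2(\nu)$ norm.

The last condition holds for polynomials of degree at most $q$. On each great circle through a maximizer of $|f|$, the Remez inequality bounds the length of $\{|f|\le t\}$ by $O(t^{1/(2q)})$. In particular, linear–quadratic tasks are covered. If $n\ge D$, the learner recovers every task exactly. Shorter contexts behave very differently.

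**Theorem 1** (Generic collapse to the interpolation threshold)**.** *Suppose Assumption 4.1 holds and $n_r=n$, with $2\le n<D$. There is an open dense set $\mathcal G$ of positive definite $D\times D$ matrices such that, for every task law with $C_0\in\mathcal G$:*

*1. The covariances decrease to a matrix $C_\infty$ of rank exactly $n$. The task energy has a positive limit, and the training loss tends to zero.*

*2. For almost every context, $F_r$ converges to interpolation in the range of $C_\infty$, and*

$$\lim_{r\to\infty}R_r=\infty.$$

Thus energy and training loss both look healthy while the model becomes arbitrarily worse than the zero predictor. The proof rests on a monotone quantity. The entropy

$$H(C)=-\operatorname{tr}\big(M(C)\log M(C)\big) \tag{4}$$

measures how widely the learner spreads its $n$ demonstrations over task directions. It never increases along the recursion, and it is zero exactly when $M$ is a projection of rank $n$.

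### 4.2 The Speed of Collapse

For rates we use the Gaussian feature model.

**Assumption 4.2** (Gaussian features)**.** Tasks are $f(x)=\sum_{k\le D}w_kx_k$, where $D\le\infty$ and the $x_k$ are independent standard Gaussians. The original covariance is $\operatorname{diag}(\mu_k)$, with $\mu_k$ positive, nonincreasing, and summable.

This also covers linear tasks with uniform inputs on the sphere, since rescaling a row of $G$ leaves $T$ unchanged.

**Theorem 2** (Doubly exponential divergence)**.** *Suppose Assumption 4.2 holds, $n_r=n<D$, and $\mu_n>\mu_{n+1}$. There is $c>0$ such that, for all large $r$,*

$$R_r\ge\exp\Big(c\big(1+\tfrac1{n+4}\big)^r\Big).$$

For isotropic tasks in finite dimension, symmetry gives $R_r=1-n/D$ at every generation. Theorem 2 shows that almost every perturbation of the covariance destroys this stability.

### 4.3 Context Length Needed for Survival

We now let contexts grow and consider infinite-dimensional tasks with $\mu_k=k^{-\alpha}$. Training on real tasks gives $R^*(n)\asymp n^{1-\alpha}$, so without recursion any growth to infinity would give vanishing risk.

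**Theorem 3** (Exponential context threshold)**.** *Suppose Assumption 4.2 holds with $D=\infty$ and $\mu_k=k^{-\alpha}$, $\alpha>1$. Fix $a>0$ and set*

$$b_*=\max\{2,\;2^{1/(\alpha-1)}\}.$$

*1. If $n_r\to\infty$ and $n_r\le ab^r$ for all $r$, with $1<b<b_*$, then $R_r\to\infty$.*

*2. If $n_r=\lceil ab^r\rceil$ with $b\ge2$, then for all large $r$,*

$$R_r\asymp 2^r\,n_r^{1-\alpha}\asymp 2^r\,R^*(n_r),$$

*with constants depending only on $\alpha,a,b$. In particular, $R_r\to0$ when $b>b_*$.*

**Remark 4.1.** Far beyond index $n$, one generation roughly squares the spectrum. After $r$ generations its local power-law exponent has order $2^r$, and interpolation multiplies the error by this exponent. Vanishing risk therefore requires $b^{\alpha-1}>2$. If $b<2$, the exponent outgrows the context length. A gap then opens between consecutive eigenvalues, and the mechanism of Theorem 2 takes over.

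### 4.4 Preserving the Learner with Residual Generation

Ordinary generation discards the covariance of the prediction error. The next rule restores it without observing the parent task again. It applies the model to its own output and keeps the residual.

**Algorithm 1** Residual task generation

**Require:** Trained predictor $F$; task law $P$; context length $n$.

1: Draw $f\sim P$ and fresh inputs. Set $g\leftarrow\sqrt2\,F(\mathcal C_n(f),\cdot)$.

2: Toss a fair coin. On tails, **return** $g$.

3: Draw fresh inputs. Set $g\leftarrow\sqrt2\,\big[g-F(\mathcal C_n(g),\cdot)\big]$ and go to step 2.

The rule reads $n$ labels of the parent and builds two contexts on average. Step 3 is a rescaled block version of the randomized Kaczmarz residual (Strohmer & Vershynin, 2009). The coin implements randomized truncation of a series (Rhee & Glynn, 2015), applied here to second moments.

**Theorem 4** (Exact preservation with finite contexts)**.** *Let $\nu$, $P_0$, and the lengths $n_r\ge1$ be arbitrary. Generate $P_r$ by Algorithm 1 from $F_r$, $P_{r-1}$, and $n_r$. Then for every $r\ge1$, outside a null set of inputs,*

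$$k_{P_r}=k_{P_0},\qquad F_r=F_{P_0},\qquad R_r=R^*(n_r).$$

## 5 Discussion and Conclusion

Complete optimization does not make recursive pretraining safe. A learner that adapts to the task covariance concentrates it until the number of surviving directions matches the context length. Outgrowing this effect takes exponentially long contexts, whereas correcting the generator takes one extra context on average.

Our results concern population training, noiseless labels, and label-linear predictors. They also hold for unrestricted Bayes predictors if each training law is replaced by the centered Gaussian law with the same kernel. Without that replacement, the unrestricted case remains open. The divergence in Theorem 1 is in mean square and comes from ill-conditioned contexts. Theorem 4 preserves the kernel and not the whole task law, so higher moments may grow. Its behavior with finitely many pretraining tasks needs a separate analysis.

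# A PROOF OF THEOREM 1

On a trajectory that does not collapse, the limiting entropy takes one of finitely many values, and an arbitrarily small change of $C_0$ lowers it. We record two facts and four lemmas, deduce the theorem, and then prove the lemmas.

First, for orthonormal $u_1,\dots,u_n\in V$,

$$\Pr\big(|\det[u_j(x_i)]|\le t\big)\le n\kappa\,t^{\beta/n}. \tag{A.1}$$

Indeed, the absolute determinant is the product of the distances from each row to the span of the earlier rows. The $i$-th distance is at least $|f(x_i)|$ for a unit-norm $f$ depending only on $x_1,\dots,x_{i-1}$.

Hence, almost surely, no nonzero member of a fixed $n$-dimensional subspace of $V$ vanishes on the context. It follows that $A(C)$, $M(C)$, and $\Phi(C)$ are positive definite whenever $C$ is. They are continuous by dominated convergence.

Second, let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $C$, with orthogonal eigenvector matrix $O$. Write $GO=[G_1,G_2]$ with $G_1$ square, and set $N=G_1^{-1}G_2$. In this eigenbasis, $\Pi$ projects onto the row space of

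$$[I_n,Z],\qquad Z_{ik}=N_{ik}\sqrt{\lambda_k/\lambda_i}\quad(i\le n<k). \tag{A.2}$$

If $s_i$ are the singular values of $Z$, then

$$\sum_{k>n}\Pi_{kk}=\sum_i\frac{s_i^2}{1+s_i^2}. \tag{A.3}$$

Let $\rho(C,C')$ be the least $\epsilon$ with $e^{-\epsilon}C\preceq C'\preceq e^{\epsilon}C$. This is the Thompson metric, and it induces the usual topology.

**Lemma A.1** (Entropy decrease)**.** *Write $\Pi$ in an orthonormal eigenbasis of $M(C)$, with eigenvalues $\ell_i$. For an $n$-subset $S$ of indices, let $\ell_S=\prod_{i\in S}\ell_i$ and let $\Pi_S$ be the principal submatrix. For any two such subsets,*

$$H(C)-H(\Phi(C))\ge\ell_S\ell_{S'}\log^2(\ell_S/\ell_{S'})\;\mathbb E[\det\Pi_S\det\Pi_{S'}]\ge0.$$

**Lemma A.2** (A large gap forces rank $n$)**.** *There is $\eta_0>0$ such that $\lambda_{n+1}(C)<\eta_0\lambda_n(C)$ implies that $\Phi^r(C)$ converges to a matrix of rank $n$.*

**Lemma A.3** (Perturbations pull back)**.** *If $\rho(Y,\Phi(C))\le\epsilon$, then $Y=\Phi(C')$ for some $C'$ with $\rho(C',C)\le\epsilon$.*

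**Lemma A.4** (Square interpolation is unstable)**.** *Let $U\subset V$ have dimension $n$, and let $T_U$ send a task to its interpolant in $U$. Then $\mathbb E\|T_U\|^2=\infty$.*

## A.1 Proof of the theorem

**Step 1: the collapsing set.** Let $\mathcal G$ consist of all $C$ for which some iterate satisfies the hypothesis of Lemma A.2. It is open because $\Phi$ is continuous. For $C_0\in\mathcal G$, Lemma A.2 and (2) give part 1.

Let $U$ be the range of $C_\infty$. By (A.1), $GC_\infty G^\top$ is almost surely invertible, so $T_r\to T_U$ almost surely. Since $C_0\succ0$, Fatou's lemma, (3), and Lemma A.4 give $R_r\to\infty$. It remains to prove that $\mathcal G$ is dense.

**Step 2: limits outside $\mathcal G$.** Fix $C\notin\mathcal G$ and put $C_r=\Phi^r(C)$. By Lemma A.1, $H(C_r)$ decreases to a limit $H_\infty(C)$. Pass to a subsequence along which the eigenvector matrices converge to some $O$ and

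$$\lambda_i(C_r)/\lambda_n(C_r)\to\tau_i\in[0,\infty].$$

Call an index *leading* if $\tau_i=\infty$ and *middle* if $0<\tau_i<\infty$. Both $n$ and $n+1$ are middle, because $\tau_{n+1}\ge\eta_0$. Thus there are $n-p$ leading and $q$ middle indices, with $1\le p<q$.

The matrices $Z$ in (A.2) converge almost surely. The limit vanishes outside its block $Z^\circ$ of middle rows and columns. Therefore

$$\Pi\to I_{n-p}\oplus\Pi^\circ\oplus0,\qquad M(C_r)\to I_{n-p}\oplus M^\circ\oplus0,$$

where $\Pi^\circ$ projects onto the row space $W\subset\mathbb R^q$ of $[I_p,Z^\circ]$ and $M^\circ=\mathbb E\Pi^\circ$.

By (A.2), a vector $v$ is orthogonal to $W$ exactly when, for some leading coordinates $u$, the task with coefficients $O(u,(\sqrt{\tau_i}\,v_i)_i,0)$ vanishes on the context. So (A.1) shows that $W^\perp$ almost surely meets any fixed $p$-dimensional subspace only at zero. Equivalently, in any fixed orthonormal basis, all principal $p\times p$ minors of $\Pi^\circ$ are almost surely positive.

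This implies $0\prec M^\circ\prec I$. In an eigenbasis of $M^\circ$, an eigenvalue $0$ would annihilate the minors containing its index. An eigenvalue $1$ would annihilate the minors omitting its index.

**Step 3: the limiting entropy takes finitely many values.** Pass to a further subsequence along which ordered eigenbases of $M(C_r)$ converge. The limiting basis respects the three blocks, since $0\prec M^\circ\prec I$.

Given middle indices $i\ne j$, let $S$ consist of the leading indices and $p$ middle indices, including $i$ but not $j$. Obtain $S'$ by replacing $i$ with $j$. In Lemma A.1 the left side tends to zero. The factors $\ell_S\ell_{S'}$ and $\mathbb E[\det\Pi_S\det\Pi_{S'}]$ have positive limits by Step 2. Hence $\ell_i/\ell_j\to1$, and

$$M^\circ=\frac pq I_q,\qquad H_\infty(C)=p\log\frac qp. \tag{A.4}$$

Thus $H_\infty$ takes at most $D^2$ values outside $\mathcal G$.

**Step 4: density.** Fix $\epsilon>0$. Form $C_r'$ by multiplying the $n$ largest eigenvalues of $C_r$ by $e^\epsilon$. This replaces $Z$ by $e^{-\epsilon/2}Z$. Along our subsequence, $M(C_r')\to I\oplus M'\oplus0$ with $\operatorname{tr}M'=p$.

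Since $M^\circ\succ0$, the matrix $Z^\circ$ is nonzero with positive probability. By (A.3), the last $q-p$ diagonal entries of $M'$ have a strictly smaller sum than those of $M^\circ$. So $M'\ne(p/q)I$. The scalar matrix uniquely maximizes entropy at given trace, and therefore $H(C_r')<H_\infty(C)$ for some large $r$.

Applying Lemma A.3 $r$ times gives $C'$ with $\rho(C',C)\le\epsilon$ and $\Phi^r(C')=C_r'$. Then

$$H_\infty(C')\le H(C_r')<H_\infty(C).$$

If $C'\notin\mathcal G$, repeat the argument from $C'$. By Step 3 we reach $\mathcal G$ after at most $D^2$ repetitions, within distance $D^2\epsilon$ of $C$. Since $\epsilon$ is arbitrary, $\mathcal G$ is dense. □

## A.2 Proofs of the supporting lemmas

*Proof of Lemma A.1.* We use the log-determinant convexity that underlies Grassmannian estimation (Auderset et al., 2008). Put $M=M(C)$, and let $\Pi_t$ project onto $M^{t/2}\operatorname{range}(\Pi)$. Since $\Phi(C)=BB^\top$ with $B=C^{1/2}M^{1/2}$, the matrix $M(\Phi(C))$ is orthogonally conjugate to $M_1=\mathbb E\Pi_1$.

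Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(\Pi)$. By Cauchy–Binet,

$$\psi(t):=\log\det(Q^\top M^tQ)=\log\sum_S\ell_S^t\det\Pi_S .$$

The first expression gives $\psi'(t)=\operatorname{tr}(\Pi_t\log M)$. The second shows that $\psi''(t)$ is the variance of $\log\ell_S$ under probabilities $\pi_S\propto\ell_S^t\det\Pi_S$.

For $t\in[0,1]$ we have $\pi_S\ge\ell_S\det\Pi_S$, because $\ell_S\le1$ and $\sum_S\det\Pi_S=1$. Hence

$$\psi''(t)\ge\pi_S\pi_{S'}\log^2\frac{\ell_S}{\ell_{S'}}\ge\ell_S\ell_{S'}\det\Pi_S\det\Pi_{S'}\log^2\frac{\ell_S}{\ell_{S'}}.$$

Since $M$ and $M_1$ have equal trace, Klein's inequality gives $\operatorname{tr}(M_1\log M_1)\ge\operatorname{tr}(M_1\log M)$. Therefore

$$H(C)-H(\Phi(C))\ge\operatorname{tr}\big((M_1-M)\log M\big)=\mathbb E\int_0^1\psi''(t)\,dt.\qquad\square$$

*Proof of Lemma A.2.* Put $\eta=\lambda_{n+1}/\lambda_n$ and $\delta=\sum_{k>n}M_{kk}$, in the eigenbasis of $C$. The features are bounded, so Cramer's rule gives $\|N\|_{\mathrm F}=O(1/|\det G_1|)$. By (A.2) and (A.3), $\delta\le\mathbb E\min\{n,\eta\|N\|_{\mathrm F}^2\}$. Applying (A.1) with $t=\eta^{1/4}$ yields

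$$\delta=O\big(\eta^{1/2}+\eta^{\beta/(4n)}\big), \tag{A.5}$$

uniformly in $C$.

Because $0\preceq M\preceq I$ and $\operatorname{tr}M=n$, the upper $n\times n$ block of $M$ is at least $(1-\delta)I$ and the lower block is at most $\delta I$. By (2) and the Courant–Fischer theorem,

$$\lambda_n(\Phi(C))\ge(1-\delta)\lambda_n,\qquad\lambda_{n+1}(\Phi(C))\le\delta\lambda_{n+1}.$$

Choose $\eta_0$ so that $\eta<\eta_0$ implies $\delta\le1/4$. Then $\eta$ falls by a factor of at least three at every step. By (A.5) the successive values of $\delta$ are summable. So $\lambda_n$ stays bounded away from zero while $\lambda_{n+1}\to0$. The iterates converge because they decrease. □

*Proof of Lemma A.3.* For $A,Y\succ0$, the equation $BAB=Y$ has a unique positive definite solution, the geometric mean $B=A^{-1}\#Y$. This mean is continuous, monotone in each argument, and jointly homogeneous of degree one (Bhatia, 2007, Chapter 4). By (2), $C=A(C)^{-1}\#\Phi(C)$.

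The map $B\mapsto A(B)^{-1}$ is monotone and homogeneous of degree one. Hence $B\mapsto A(B)^{-1}\#Y$ maps the compact convex set $\{B:e^{-\epsilon}C\preceq B\preceq e^\epsilon C\}$ continuously into itself. Brouwer's theorem gives a fixed point $C'$, which satisfies $C'A(C')C'=Y$. □

*Proof of Lemma A.4.* We adapt the point-swapping argument of Mairhuber (1956). Let $\Omega$ be the open set of input configurations where $G$ has rank $n$. Let $J=\det[u_j(x_i)]$ for a basis $u_j$ of $U$.

Take a smooth immersion $\gamma$ of a disc in $\mathbb R^2$ into the sphere. Since $V$ contains the linear functions, the value and the two partial derivatives of $\phi\circ\gamma$ at $0$ are linearly independent. The vectors $\phi(x)$ span $\mathbb R^D$ and $D\ge n+1$. We can therefore choose $x_3,\dots,x_n$ whose feature vectors extend these three to $n+1$ independent vectors.

For a unit vector $e\in\mathbb R^2$, put $x_1=\gamma(\epsilon e)$ and $x_2=\gamma(-\epsilon e)$. As $\epsilon\to0$, uniformly in $e$,

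$$\frac{\phi(x_1)+\phi(x_2)}2\to\phi(\gamma(0)),\qquad\frac{\phi(x_1)-\phi(x_2)}{2\epsilon}\to\partial_e(\phi\circ\gamma)(0).$$

So for small $\epsilon$ all these configurations lie in one component $\Omega_0$ of $\Omega$. Turning $e$ into $-e$ exchanges $x_1$ and $x_2$, so $\Omega_0$ is invariant under that exchange.

The function $J$ is odd under the exchange and nonzero almost everywhere. Thus the closures of $\{J>0\}$ and $\{J<0\}$ in $\Omega_0$ are nonempty and cover $\Omega_0$. By connectedness they intersect. Hence some closed coordinate ball in $\Omega_0$ contains a tube of parallel segments, of positive volume, on each of which $J$ changes sign.

On such a segment, choose a zero $t_0$ of $J$ and a unit $u\in U$ with $G(t_0)u=0$. The matrix $G^+$ is bounded on the ball, so $v(t)=G(t)^+G(t)u$ has norm $O(|t-t_0|)$. It has the same labels as $u$, so $T_Uv(t)=u$ wherever $J\ne0$. Therefore $\|T_U\|\ge c/|t-t_0|$ there. This is not square integrable, and Fubini's theorem completes the proof. □

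# B PROOF OF THEOREM 2

Under Assumption 4.2, the columns $g_k$ of $G$ are independent $\mathcal N(0,I_n)$ vectors. Let the current covariance be $\Lambda=\operatorname{diag}(\lambda_k)$, with $\lambda_k$ nonincreasing. Sign symmetry makes $\mathbb E\Pi$ diagonal, so (2) becomes

$$\lambda_k'=\lambda_k\ell_k,\qquad\ell_k=\mathbb E\Pi_{kk}.$$

Let $e_k$ be the coordinate vectors and put $\varepsilon_k=\mathbb E\|(I-T)e_k\|^2$. By (3), the clean risk of the learner trained on $\Lambda$ is

$$R=\sum_k\mu_k\varepsilon_k\Big/\sum_k\mu_k. \tag{B.1}$$

**Lemma B.1** (Growth of spectral gaps)**.** *The gaps $\Delta_k=\log(\lambda_k/\lambda_{k+1})$ satisfy*

$$\max\Big\{1,\;2-\frac{n+3}{k+4}\Big\}\Delta_k\le\Delta_k'\le2\Delta_k.$$

*In particular, the spectrum remains nonincreasing.*

**Lemma B.2** (Risk at a large gap)**.** *Let $\eta=\sum_{k>n}\lambda_k/\lambda_n$. If $n^3\eta\le1/1536$, then $\varepsilon_{n+1}\ge c(n^3\eta)^{-1/2}$ for an absolute constant $c>0$.*

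## B.1 Proof of the theorem

By Lemma B.1, after $r-1$ generations,

$$\Delta_n\ge\big(1+\tfrac1{n+4}\big)^{r-1}\log(\mu_n/\mu_{n+1}).$$

No gap decreases, so $\eta\le e^{-\Delta_n}\sum_{k>n}\mu_k/\mu_{n+1}$. For large $r$, Lemma B.2 and (B.1) give $R_r\ge c'e^{\Delta_n/2}$ with $c'>0$ independent of $r$. □

## B.2 Proofs of the supporting lemmas

*Proof of Lemma B.1.* **Rotating two columns.** Take indices $i\ne j$ with weights $x=\lambda_i\ge y=\lambda_j$, and let $B=(\sum_{k\ne i,j}\lambda_kg_kg_k^\top)^{-1}$. If $D=n+1$, first append a coordinate and let its weight tend to zero at the end. Put

$$u=g_i^\top Bg_i,\quad v=g_j^\top Bg_j,\quad s=g_i^\top Bg_j,\quad\delta=uv-s^2\ge0,$$

$$Q=1+xu+yv+xy\delta,\qquad N=yv+xy\delta.$$

The Woodbury identity gives

$$\Pi_{ii}=\frac{xu+xy\delta}Q,\qquad\Pi_{jj}=\frac NQ,\qquad\Pi_{ij}^2=\frac{xys^2}{Q^2}.$$

Planar rotations of the pair $(g_i,g_j)$ preserve its law. Let $\langle\cdot\rangle$ denote the average over the angle, and let $\partial$ be half the angular derivative. Then

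$$\partial u=-s,\quad\partial v=s,\quad\partial s=\frac{u-v}2,\quad\partial\delta=0,\quad\partial Q=-(x-y)s,\quad\partial N=ys.$$

Integration by parts on the circle gives $\langle(u-v)\zeta\rangle=-2\langle s\,\partial\zeta\rangle$ for smooth $\zeta$.

**Upper bound.** Taking $\zeta=1/Q$,

$$\Big\langle\frac{\Pi_{ii}}x-\frac{\Pi_{jj}}y\Big\rangle=\Big\langle\frac{u-v-(x-y)\delta}Q\Big\rangle=-(x-y)\Big\langle\frac{2s^2}{Q^2}+\frac\delta Q\Big\rangle\le0.$$

So $\ell_i/\ell_j\le\lambda_i/\lambda_j$, which gives $\Delta_k'\le2\Delta_k$.

**A second-moment inequality.** Taking $\zeta=N/Q^2$ and using $N\le Q$,

$$\Big\langle\frac{(u-v)N}{Q^2}\Big\rangle=-\Big\langle\frac{2ys^2}{Q^2}+\frac{4(x-y)s^2N}{Q^3}\Big\rangle\ge-(4x-2y)\Big\langle\frac{s^2}{Q^2}\Big\rangle.$$

Also $uN\ge yuv\ge ys^2$. Therefore

$$\langle\Pi_{jj}(\Pi_{ii}-\Pi_{jj})\rangle=\Big\langle\frac{(x-y)uN+y(u-v)N}{Q^2}\Big\rangle\ge-(3xy-y^2)\Big\langle\frac{s^2}{Q^2}\Big\rangle\ge-3\langle\Pi_{ij}^2\rangle.$$

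Taking expectations,

$$\mathbb E\Pi_{jj}^2\le\mathbb E[\Pi_{ii}\Pi_{jj}]+3\,\mathbb E\Pi_{ij}^2\qquad\text{whenever }\lambda_i\ge\lambda_j. \tag{B.2}$$

**Lower bound.** Replace $\lambda_{k+1}$ by $z\in[\lambda_{k+1},\lambda_k]$, and write $p=\Pi_{k+1,k+1}$ and $\ell(z)=\mathbb Ep$. Sum (B.2) over $i\le k$ with $j=k+1$. Since $\operatorname{tr}\Pi=n$ and $\Pi^2=\Pi$,

$$k\,\mathbb Ep^2\le\mathbb E[p(n-p)]+3\,\mathbb E[p(1-p)].$$

Thus $(k+4)\mathbb Ep^2\le(n+3)\mathbb Ep$.

By the Sherman–Morrison formula, $p=zt/(1+zt)$ with $t$ not depending on $z$. Hence

$$\frac{d\log\ell}{d\log z}=1-\frac{\mathbb Ep^2}{\mathbb Ep}\ge\omega:=\max\Big\{0,\,1-\frac{n+3}{k+4}\Big\}.$$

At $z=\lambda_k$ the indices $k$ and $k+1$ are exchangeable. Raising $z$ can only lower $\Pi_{kk}$, so $\ell(\lambda_k)\le\ell_k$. Integrating gives $\log(\ell_k/\ell_{k+1})\ge\omega\Delta_k$, and hence $\Delta_k'\ge(1+\omega)\Delta_k$. □

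For the risk bounds, write $\|u\|_\lambda^2=\sum_ju_j^2/\lambda_j$. The map $T$ is an orthogonal projection in this norm, and $Te_k$ is the solution of $Gw=g_k$ of least $\lambda$-norm. Use subscripts $\le m$ and $>m$ to select coordinates, and set

$$Y_m=\big\|G_{\le m}^+G_{>m}\Lambda_{>m}^{1/2}\big\|_{\mathrm{op}}.$$

Let $k>m\ge n$ and $w=Te_k$. Apply $G_{\le m}^+$ to the identity $G_{\le m}w_{\le m}=g_k-G_{>m}w_{>m}$. Since $G_{\le m}^+G_{\le m}$ is an orthogonal projection,

$$\|(I-T)e_k\|\ge\|w_{\le m}\|\ge\|G_{\le m}^+g_k\|-Y_m\|Te_k\|_\lambda. \tag{B.3}$$

*Proof of Lemma B.2.* Put $z=G_{\le n}^{-1}g_{n+1}$ and $\xi=\|G_{\le n}^{-1}\|_{\mathrm F}^2$. Minimality gives $\|Te_{n+1}\|_\lambda\le\|z\|/\sqrt{\lambda_n}$. So (B.3) yields

$$\|(I-T)e_{n+1}\|\ge\|z\|\big(1-Y_n/\sqrt{\lambda_n}\big).$$

Condition on $G_{\le n}$. Then $\mathbb E\|z\|^2=\xi$ and $\mathbb E\|z\|^4\le3\xi^2$. By the Paley–Zygmund inequality, $\|z\|^2\ge\xi/2$ with probability at least $1/12$. Also $\mathbb EY_n^2\le\xi\eta\lambda_n$, so $Y_n^2>\lambda_n/4$ with probability at most $4\xi\eta$. With $L=1/(96\eta)$, it follows that

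$$\varepsilon_{n+1}\ge\tfrac1{192}\,\mathbb E[\xi\,\mathbf 1_{\xi\le L}].$$

Now $\xi=\sum_{i\le n}d_i^{-2}$, where $d_i$ is the distance from column $i$ of $G_{\le n}$ to the span of the others. Each $d_i$ is distributed as $|\mathcal N(0,1)|$. Hence $\Pr(\xi>L)\le n^{3/2}L^{-1/2}$, and $\Pr(\xi>t)\ge t^{-1/2}/2$ for $t\ge1$.

Take $t=L/(16n^3)\ge1$. Then $\Pr(t<\xi\le L)\ge t^{-1/2}/4$, so $\mathbb E[\xi\mathbf 1_{\xi\le L}]\ge\sqrt t/4$. □

# C PROOF OF THEOREM 3

We keep the notation of Appendix B. Lemma B.1 determines how steep the spectrum becomes, and the following lemma converts steepness into risk.

**Lemma C.1** (Risk of a steep spectrum)**.** *There are absolute constants $\sigma_0,c,K>0$ with the following property. Suppose $\sigma_0\le\sigma\le n$ and*

$$\lambda_j/\lambda_k\ge(k/j)^\sigma\qquad\text{for }n/2\le j\le k. \tag{C.1}$$

*With $h=\lceil8n/\sigma\rceil$,*

$$\varepsilon_k\ge c\sigma\quad(k>2n),\qquad\varepsilon_k\le K\sigma\,\frac{\lambda_{n-h}}{\lambda_{\min\{k,n+h\}}}\quad(k\ge1).$$

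## C.1 Proof of the theorem

**Step 1: steepness at generation $r$.** Assume $n_j\le ab^j$ for all $j$, and put $\theta=\log2/\log b$. Let $n=n_r$ be large and let $\lambda$ be the spectrum of $P_{r-1}$.

Let $J$ be the largest integer with $ab^J\le n/8$, so that $1\le J<r$. For $k\ge n/2$ and $j\le J$,

$$\frac{n_j+3}{k+4}\le\frac{8n_j}n\le b^{\,j-J}.$$

By Lemma B.1, the first $J$ generations multiply $\Delta_k$ by at least

$$\prod_{j=1}^J(2-b^{\,j-J})\ge2^J\prod_{i\ge0}(1-b^{-i}/2)\ge c_1n^\theta,$$

where $c_1\in(0,1]$ depends only on $a,b$. Later generations do not decrease it. Initially $\Delta_k=\alpha\log(1+1/k)$, so (C.1) holds with $\sigma=c_1n^\theta$.

**Step 2: divergence below the threshold.** The condition $b<b_*$ means that $\theta>\min\{1,\alpha-1\}$.

If $\theta\le1$, then $\theta>\alpha-1$. Lemma C.1 and (B.1) give

$$R_r\gtrsim\sigma\sum_{k>2n}\mu_k\gtrsim n^{\theta+1-\alpha}\to\infty. \tag{C.2}$$

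If $\theta>1$, then (C.1) gives

$$\eta\le\sum_{k>n}(n/k)^\sigma\le n\exp\Big(-\frac{\sigma-2}{n+1}\Big).$$

This decays faster than any power of $n$. Lemma B.2 gives $R_r\gtrsim\mu_{n+1}(n^3\eta)^{-1/2}\to\infty$.

**Step 3: the rate for $b\ge2$.** Apply Step 1 with $a+1$ in place of $a$. Here $\theta\le1$ and $\sigma\asymp2^r$. The first inequality in (C.2) gives $R_r\gtrsim2^rn^{1-\alpha}$.

Since gaps never decrease, $\mu_k/\lambda_k$ is nondecreasing in $k$. Lemma C.1 therefore yields

$$R_r\lesssim\sigma\,\frac{\lambda_{n-h}}{\lambda_{n+h}}\Big((n+h)\mu_{n+h}+\sum_{k>n+h}\mu_k\Big)\lesssim2^rn^{1-\alpha}\,\frac{\lambda_{n-h}}{\lambda_{n+h}}.$$

By the upper bound in Lemma B.1, the last ratio is at most $\big(\frac{n+h}{n-h}\big)^{\alpha2^{r-1}}$. This is bounded because $h/n\le9/\sigma$.

**Step 4: the real-data benchmark.** For $\lambda=\mu$, the error $\mathbb E\operatorname{tr}(\Lambda(I-\Pi))$ is at least $\sum_{k>n}\mu_k$, because $\Pi$ has rank $n$. Least squares on the first $m=\lfloor n/2\rfloor$ features is label-linear and has error $\big(1+\frac m{n-m-1}\big)\sum_{k>m}\mu_k$. Hence $R^*(n)\asymp n^{1-\alpha}$. □

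## C.2 Proof of the supporting lemma

Write $[\zeta]_4=(\mathbb E\zeta^4)^{1/4}$. All implied constants below are absolute. We use the following consequences of Propositions 10.1, 10.3, and 10.4 of Halko et al. (2011), obtained by integrating their tail bounds. For a standard Gaussian matrix $\Gamma$ of size $m\times(m+p)$, with $m\ge2$ and $p\ge8$,

$$\big[\|\Gamma^+\|_{\mathrm F}\big]_4\lesssim\sqrt{m/p},\qquad\big[\|\Gamma^+\|_{\mathrm{op}}\big]_4\lesssim\sqrt{m+p}\,/p. \tag{C.3}$$

For fixed $S,S'$ and a standard Gaussian $\Gamma$ of compatible size,

$$\big[\|S\Gamma S'\|_{\mathrm{op}}\big]_4\lesssim\|S\|_{\mathrm{op}}\|S'\|_{\mathrm F}+\|S\|_{\mathrm F}\|S'\|_{\mathrm{op}}. \tag{C.4}$$

The latter extends to infinitely many columns by truncation.

**Moment bounds.** Put $N=n+h$. Taking $\sigma_0\ge36$ ensures $8\le h\le n/4$. From (C.1) and monotonicity, for $3n/4\le m\le2n$,

$$\sum_{k>m}\lambda_k\le\frac{m\lambda_m}{\sigma-1}\lesssim h\lambda_m,\qquad\sum_{j\le N}\frac1{\lambda_j}\le\frac{1+N/\sigma+n(2/3)^\sigma}{\lambda_N}\lesssim\frac h{\lambda_N}.$$

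For $m=n\pm p$ with $h\le p\le n/4$, condition on $G_{\le m}$ and apply (C.4), then (C.3):

$$[Y_m]_4^2\lesssim\frac n{p^2}\sum_{k>m}\lambda_k+\frac np\lambda_m\lesssim\frac np\lambda_m. \tag{C.5}$$

For $k>N$, let $z=G_{\le N}^+g_k$, extended by zeros. Then $Gz=g_k$, and (C.3) gives $[\|z\|]_4^2\lesssim n/h$. The law of $z$ is rotation invariant in $\mathbb R^N$, so each coordinate satisfies $[z_j]_4^2\lesssim1/h$. By Minkowski's inequality,

$$\big[\|z\|_\lambda\big]_4^2\lesssim\frac1h\sum_{j\le N}\frac1{\lambda_j}\lesssim\frac1{\lambda_N}. \tag{C.6}$$

**Upper bound.** Put $m=n-h$. If $Gu=0$, then $u_{\le m}=-G_{\le m}^+G_{>m}u_{>m}$. Hence $\|u\|\le\varrho\|u\|_\lambda$, where $\varrho=Y_m+\sqrt{\lambda_m}$. By (C.5), $[\varrho]_4^2\lesssim\sigma\lambda_{n-h}$.

The map $I-T$ takes values in $\ker G$ and contracts the $\lambda$-norm. So $\varepsilon_k\le\mathbb E\varrho^2/\lambda_k$, which is the claim for $k\le N$.

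For $k>N$ we have $Te_k=Tz=z-(I-T)z$. Therefore

$$\|(I-T)e_k\|\le1+\|z\|+\varrho\|z\|_\lambda .$$

Cauchy–Schwarz and (C.6) give $\varepsilon_k\lesssim\sigma\lambda_{n-h}/\lambda_N$.

**Lower bound.** Let $m=n+Lh$ for an absolute integer $L$ chosen below. Taking $\sigma_0=36L$ ensures $Lh\le n/4$.

For $k>2n$, the variable $\|G_{\le m}^+g_k\|^2$ is a ratio $\chi_n^2/\chi^2_{Lh+1}$ of independent chi-squared variables. It exceeds $c_0n/(Lh)$ with probability at least $3/4$, for an absolute $c_0>0$.

Minimality gives $\|Te_k\|_\lambda\le\|z\|_\lambda$. By (C.5), (C.6), and (C.1),

$$\mathbb E\big[Y_m^2\|Te_k\|_\lambda^2\big]\lesssim\frac n{Lh}\,\frac{\lambda_m}{\lambda_N}\le\frac n{Lh}\Big(\frac Nm\Big)^{\sigma}\le\frac n{Lh}\,e^{-4(L-1)}.$$

The implied constant does not depend on $L$. Choose $L$ so large that Markov's inequality gives $Y_m^2\|Te_k\|_\lambda^2\le c_0n/(4Lh)$ with probability at least $3/4$. By (B.3), with probability at least $1/2$,

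$$\|(I-T)e_k\|^2\ge\frac{c_0n}{4Lh}\gtrsim\sigma.\qquad\square$$

# D PROOF OF THEOREM 4

It suffices to show that one use of Algorithm 1 with $F=F_P$ preserves $k_P$. The predictor (1) depends only on the kernel, so induction then gives every claim.

**Step 1: prediction is a projection.** Let $\psi(x)\in L^2(P)$ be the random variable $f(x)$, so that $k_P(x,x')=\langle\psi(x),\psi(x')\rangle$. Let $\mathcal H$ be the orthogonal complement of

$$\{v:\langle v,\psi(x)\rangle=0\text{ for }\nu\text{-almost every }x\}.$$

By separability, $\psi(x)\in\mathcal H$ outside a null set of inputs, which we discard.

For a context, let $\Pi$ project $\mathcal H$ onto the span of $\psi(x_1),\dots,\psi(x_n)$. The weights $a_i$ in (1) satisfy $\sum_ia_i\psi(x_i)=\Pi\psi(x)$. Consequently, if $g(x)=S\psi(x)$ for a bounded operator $S$, then

$$F_P(\mathcal C_n(g),x)=\sum_ia_iS\psi(x_i)=S\,\Pi\,\psi(x).$$

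The operator $M=\mathbb E\Pi$ has trace at most $n$. It is injective on $\mathcal H$, since $\langle v,Mv\rangle=0$ forces $v\perp\psi(x_1)$ almost surely.

**Step 2: the second moments telescope.** The algorithm performs step 3 exactly $j$ times with probability $2^{-(j+1)}$. By Step 1 it then returns

$$g(x)=2^{(j+1)/2}S_j\psi(x),\qquad S_j=\Pi_0(I-\Pi_1)\cdots(I-\Pi_j),$$

where the $\Pi_i$ are independent copies of $\Pi$.

Define the order-preserving linear map $\mathcal R(Z)=\mathbb E[(I-\Pi)Z(I-\Pi)]$. Since $\mathcal R(I)=I-M$,

$$\mathbb E[S_j^*S_j]=\mathcal R^j(M)=\mathcal R^j(I)-\mathcal R^{j+1}(I).$$

The operators $\mathcal R^j(I)$ decrease strongly to some $Z\succeq0$. The probability $2^{-(j+1)}$ cancels the squared amplitude, so

$$\mathbb E[g(x)g(x')]=\sum_{j\ge0}\big\langle\psi(x),\mathbb E[S_j^*S_j]\,\psi(x')\big\rangle=\langle\psi(x),(I-Z)\psi(x')\rangle. \tag{D.1}$$

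**Step 3: nothing remains.** Dominated convergence gives $\mathcal R(Z)=Z$, that is,

$$MZ+ZM=\mathbb E[\Pi Z\Pi].$$

All three operators are trace class. Taking traces and using $\Pi^2=\Pi$ gives $2\operatorname{tr}(MZ)=\operatorname{tr}(MZ)$. Hence $\operatorname{tr}(MZ)=0$, so $M^{1/2}Z^{1/2}=0$. Injectivity of $M$ gives $Z=0$. By (D.1), the generated kernel equals $k_P$. □
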